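# The memory needed to certify fast gradient decrease in smooth convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Fessler optimized fixed-step first-order methods over a relaxed performance estimation problem and obtained the gradient norm rate $N^{-1.5}$. The optimal rate is $N^{-2}$, and its known proofs return to earlier gradients long after they are computed. This paper determines how much of this recall is necessary. We give matching upper and lower bounds on the best rate provable for any fixed-step method by a proof that keeps at most $w$ past lower models in use. For bounded $w$ the rate is $\Theta(N^{-1.5})$, so no Lyapunov argument with bounded history can prove the optimal rate. The exponent $1.5$ can be improved if and only if $w=\Omega(\log N)$. It tends to $2$ if and only if $w/\log N\to\infty$, and the rate $O(N^{-2})$ is provable if and only if $w=N^{\Omega(1)}$. We also solve the design problem of Kim and Fessler exactly, and show that the final gradient of their method OGM-OG has worst-case rate $\Theta(N^{-4/3})$.

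## 1 Introduction

A worst-case bound for a first-order method is usually proved by adding up inequalities between pairs of points. The performance estimation problem (PEP) of Drori and Teboulle [4] optimizes the weights in such a sum, and it can optimize the method as well. To keep this tractable, one retains only some of the inequalities. For the cost function, those between consecutive iterates and those involving a minimizer suffice, and they lead to the optimized gradient method (OGM) [11].

Kim and Fessler [12] applied this relaxation to the smallest gradient norm. They obtained a method called OGM-OG with rate $O(N^{-1.5})$, and asked what tighter relaxations could achieve. The optimal rate $O(N^{-2})$ was later reached by comparing the final iterate with every iterate of the second half of the run [13, 20]. This leaves open whether a different method could have a local proof of the optimal rate, such as a Lyapunov argument on a few consecutive iterates.

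This paper shows that no fixed-step method does, and finds the whole trade-off between the memory of a proof and the rate that it can certify (Thm. 1). Each unit of memory gains a constant factor until the memory reaches about $\log N$. Beyond that point the returns diminish. For memory $w$ with $\log N\ll w\le N^{o(1)}$, the best provable bound is
$$N^{-2}\cdot 2^{(1+o(1))\log N/\log(w/\log N)} .$$
The proof reads the PEP multipliers as a Markov chain and eliminates the step coefficients exactly. What remains is an inequality between hitting probabilities and effective resistances.

This paper also settles two specific questions from [12]. The conjectured solution of the design problem posed there has the right form, but its switching index needs a logarithmic correction. The final gradient of OGM-OG does not have the rate $O(N^{-1.5})$ suggested by the numerical results there.

Sec. 2 states the problem and Sec. 3 reviews earlier work. Sec. 4 proves the trade-off, and Sec. 5 treats OGM-OG. Secs. 6 and 7 discuss the results and conclude.

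## 2 Smooth convex problem and first-order methods

### 2.1 Smooth convex problem

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. It has a minimizer $x_*$ with $\|x_0-x_*\|\le R$, and the dimension $d$ is unrestricted. We normalize $L=R=1$ and $x_0=0$, so gradient bounds are in units of $LR$.

For $i\in\{*,0,\dots,N\}$, write $f_i=f(x_i)$, $g_i=\nabla f(x_i)$ and $x_i^+=x_i-g_i$, where $g_*=0$. A collection $(x_i,g_i,f_i)$ comes from such a function if and only if [22]
$$Q_{ij}:=f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2\ge0\quad\text{for all }i,j .$$
The inequality indexed by $(i,j)$ evaluates at $x_i$ the *lower model* built at $x_j$. With $b_i=f_i-\frac12\|g_i\|^2$, it can be written as
$$Q_{ij}=b_i-b_j+\langle g_j,x_j^+-x_i^+\rangle. \tag{2.1}$$

### 2.2 First-order methods

A fixed-step first-order method (FSFOM) with $N$ steps is given by a unit lower triangular matrix $W$, which may depend on $N$:
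$$x_i=x_0-\sum_{k<i}W_{ik}g_k,\qquad i=1,\dots,N. \tag{2.2}$$
Thus $x_i^+=-(Wg)_i$.

We use Nesterov's positive sequence $\theta_0=1$, $\theta_k^2-\theta_k=\theta_{k-1}^2$. It satisfies $\frac{k+2}2\le\theta_k\le k+1$ and $\theta_k=\frac k2+\frac14\log k+O(1)$. Logarithms are natural.

## 3 Review of the worst-case analysis of FSFOM

### 3.1 Gradient norm bounds

The relaxation in [12] retains the pairs $(i-1,i)$, $(*,i)$ and $(N,*)$. It bounds the smallest gradient norm by about $2\sqrt3N^{-1.5}$ for Nesterov's fast gradient method (FGM), and by about $\sqrt6N^{-1.5}$ for OGM-OG. Du [6] showed that the bound for FGM is sharp. Adding the pairs $(i,i-1)$ gives the rate $N^{-1.5}$ at the final iterate, for an accelerated method followed by the gradient method [12, 19].

The method OGM-G [13] is analyzed with all the pairs $(N,i)$. Running it after OGM gives the rate $N^{-2}$ [20], which is optimal [18]. Lemniscate acceleration [14] improves the constant, and Grimmer, Jo and Park [9] proved that it is exactly optimal among FSFOM. Vernimmen and Glineur [24] proved lower bounds for methods that do not know $N$. The lower bounds in [9, 18, 24] allow every inequality to be used.

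### 3.2 Structure of worst-case proofs

Automated searches for Lyapunov functions use the inequalities among a minimizer and a fixed number of consecutive iterates [16, 21, 23]. See [7] for a survey of such proof structures. The potential functions known for OGM-G are not of this kind, since they involve the final iterate [3, 15]. To our knowledge, it has not been shown that this is unavoidable.

Several ideas used below are borrowed. Removing the step coefficients from a dual PEP by a change of variables goes back to [4, 5], and [9] solves the design problem when all inequalities are available. Reading Gaussian elimination as the censoring of a Markov chain is classical [8]. Recursive composition of certificates is used for stepsize schedules in [1, 10]. Our trade-off has the shape of the time and space trade-off for reversible computation [2, 17], although we use no result from that theory.

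## 4 Relaxation and optimization of the gradient form of PEP

This section defines the memory of a relaxation and states the main theorem. It then eliminates the step coefficients from the dual problem and proves the lower and upper bounds.

### 4.1 Memory and range of a relaxation

A *relaxation* is a set $E$ of ordered pairs of distinct indices. The best bound that follows from it for the method $W$ is
$$\mathcal B(W,E)=\sup\Big\{\min_{0\le i\le N}\|g_i\|\ :\ \text{(2.2)},\ \|x_*\|\le1,\ Q_{ij}\ge0\text{ for }(i,j)\in E\Big\}. \tag{P}$$
The supremum is over vectors and numbers that need not come from a function. We define $\mathcal B_{\rm fin}(W,E)$ in the same way, with the objective $\|g_N\|$.

Pairs involving $*$ are free of charge in the next two definitions. The *range* of $E$ is the largest $|i-j|$ over $(i,j)\in E$. The *memory* of $E$ is
$$\max_k\ \#\{j\le k:\ (i,j)\in E\text{ for some }i>k\}.$$
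It counts the lower models that have been built and will be used again. The memory is at most the range, and can be much smaller. We define
$$\underline{\mathcal B}(N,w)=\inf_{W,\ \text{memory}(E)\le w}\mathcal B(W,E),\qquad \overline{\mathcal B}(N,w)=\inf_{W,\ \text{range}(E)\le w}\mathcal B_{\rm fin}(W,E).$$
Then $\underline{\mathcal B}\le\overline{\mathcal B}$, and the two other combinations of criterion and restriction lie between them.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for $N\ge2$ and $1\le w\le N$.*

*(a) If $w\le\log N$, then*
$$\frac{64^{-w}}{6(N+1)^{1.5}}\le\underline{\mathcal B}(N,w)\le\overline{\mathcal B}(N,w)\le\frac{Ce^{-cw}}{N^{1.5}} .$$

*(b) If $w\ge\log N$ and $r=\log N/\log(2w/\log N)$, then*
$$\frac{c\,e^{cr}}{N^2}\le\underline{\mathcal B}(N,w)\le\overline{\mathcal B}(N,w)\le\frac{C\,e^{Cr}}{N^2}.$$

*(c) If $N\to\infty$ with $w/\log N\to\infty$ and $w=N^{o(1)}$, then both quantities equal $2^{(1+o(1))r}N^{-2}$.*

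### 4.2 Eliminating the step coefficients

Weights $\lambda_{ij}\ge0$ form a *circulation* if $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}=:\pi_i$ for every $i$. A circulation is *connected* if its support joins all the indices. For $v\in\mathbb R^{N+1}$, with the convention $v_*=0$, put
$$(\Lambda v)_i=\sum_j\lambda_{ij}(v_i-v_j),\qquad \tau_i=\lambda_{*i},\qquad i=0,\dots,N .$$
For a circulation the terms $b_i$ in (2.1) cancel, and we get
$$\sum_{i,j}\lambda_{ij}Q_{ij}=-\sum_i\langle(Wg)_i,(\Lambda g)_i\rangle-\Big\langle x_*,\sum_i\tau_ig_i\Big\rangle. \tag{4.1}$$
The following lemma is the usual PEP duality.

**Lemma 1.** *Let $\lambda$ be a connected circulation supported on $E$, and let $\beta\in\mathbb R_+^{N+1}$ satisfy*
$$(Wv)^\top\Lambda v\ge\sum_i\beta_iv_i^2+(\tau^\top v)^2\quad\text{for all }v. \tag{4.2}$$
*Then $\mathcal B(W,E)^2\le1/(4\sum_i\beta_i)$. If $E$ contains all pairs involving $*$, then $\mathcal B(W,E)^2$ is the infimum of these bounds. Both statements hold for $\mathcal B_{\rm fin}$ with $\beta$ supported on $\{N\}$.*

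*Proof.* See Appendix A. ∎

We now identify $*$ with $-1$, and consider the irreducible Markov chain that jumps from $i$ to $j$ with probability $\lambda_{ij}/\pi_i$. Let $\mu_k^i$ be the distribution of the first state in $\{-1,\dots,k\}$ that is visited from $i$, counting time zero. For $k\ge0$, define
$$u_k(i)=\mu_k^i(k),\qquad c_k=\sum_j\lambda_{kj}\,(1-u_k(j))>0 .$$
So $u_k(i)$ is the probability that the running minimum of the chain ever equals $k$.

The chain watched only on $\{-1,\dots,k\}$ has the weights $\lambda^{(k)}_{ij}=\sum_l\lambda_{il}\,\mu^l_k(j)$. The restriction of $\pi$ is stationary for it, so these weights again form a circulation. Moreover,
$$c_k=\sum_{j<k}\lambda^{(k)}_{kj},\qquad \mu_{k-1}^k(j)=\lambda^{(k)}_{kj}/c_k\quad(j<k). \tag{4.3}$$

The following lemma removes $W$ from the design problem.

**Lemma 2.** *Let $\Omega$ be a symmetric matrix. There is a unit lower triangular $W$ with $(Wv)^\top\Lambda v\ge v^\top\Omega v$ for all $v$ if and only if $u_k^\top\Omega u_k\le c_k$ for all $k$. In particular, some FSFOM satisfies (4.2) if and only if*
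$$\sum_i\beta_iu_k(i)^2+(\tau^\top u_k)^2\le c_k,\qquad k=0,\dots,N. \tag{4.4}$$

*Proof.* The matrix $U=[u_0,\dots,u_N]$ is unit lower triangular. Conditioning on the first jump gives $(\Lambda u_k)_i=0$ for $i>k$. Hence $\Lambda U$ is upper triangular with diagonal $(c_k)$.

Substituting $v=Uy$ turns the inequality into $y^\top(WU)^\top\Lambda U\,y\ge y^\top U^\top\Omega U\,y$. As $W$ varies, $(WU)^\top\Lambda U$ runs over all upper triangular matrices with diagonal $(c_k)$. The diagonal conditions are therefore necessary. They are also sufficient, because the off-diagonal entries can be chosen to cancel every cross term. ∎

### 4.3 Lower bounds for relaxations with limited memory

Let $G_m$ be the inverse of the submatrix of $\Lambda$ on the indices greater than $m$, extended by zero. Then $\pi_jG_m(i,j)$ is the expected number of visits to $j$, starting from $i$, before the chain enters $\{-1,\dots,m\}$. We call $\rho_m(j)=G_m(j,j)$ the *resistance* from $j$ to level $m$. It grows as $m$ decreases, and $\rho_{j-1}(j)=1/c_j$.

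**Lemma 3.** *For $m<k\le j$,*
$$\rho_m(j)\le\rho_k(j)+\sum_l\mu_k^j(l)\min\{\rho_m(l),\rho_m(j)\}. \tag{4.5}$$
*If (4.4) holds, then $\rho_{-1}(i)\ge\theta_N^{-2}$ for every $i\ge0$.*

*Proof.* The strong Markov property gives $\rho_m(j)=\rho_k(j)+\sum_l\mu_k^j(l)G_m(l,j)$ and $G_m(l,j)\le\rho_m(j)$. Reversing the circulation transposes $\Lambda$, so $G_m(l,j)\le\rho_m(l)$ as well. This proves (4.5).

Next let $T_k=\sum_{j=0}^k\lambda^{(k)}_{*j}$, so that $T_{-1}=0$ and $T_N=\sum_j\tau_j$. Put $q_k=\mu^k_{k-1}(*)$. Then $T_k-T_{k-1}=(\tau^\top u_k)q_k$. Since $\lambda^{(k)}$ is a circulation, (4.3) gives $c_kq_k=\lambda^{(k)}_{k*}\le T_k$. By (4.4),
$$T_k-T_{k-1}\le\sqrt{c_k}\,q_k\le\sqrt{T_k},$$
and so $T_k\le\theta_k^2$ by induction. Finally, $\Lambda^\top\mathbf 1=\tau$ gives $1=\sum_j\tau_jG_{-1}(j,i)\le T_N\,\rho_{-1}(i)$. ∎

Define the *energy* of a state $i$ by $A_i=\sum_ku_k(i)^2/c_k$. Dividing (4.4) by $c_k$ and summing over $k$ gives
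$$\sum_i\beta_iA_i\le N+1. \tag{4.6}$$
A good certificate therefore needs a state with small energy, although by Lemma 3 no state has small resistance. The next two lemmas limit the gap between these two quantities. They are the core of the paper.

**Lemma 4.** *If the support of $\lambda$ has memory at most $w$, then $A_i\ge8^{-(4w+1)}\rho_{-1}(i)$ for every $i\ge0$.*

*Proof.* See Appendix B. ∎

**Lemma 5.** *For every $\xi\in(1,2)$ there is $C_\xi\ge2$ with the following property. Let $K\ge C_\xi$ and $p=1+\log\xi/\log K$. If the support of $\lambda$ has memory at most $w$, then for every $i\ge0$,*
$$\sum_k\big(u_k(i)^2/c_k\big)^{p/2}\ge e^{-C_\xi(1+w/K)}\rho_{-1}(i)^{p/2}.$$

*Proof.* See Appendix C. ∎

**Proposition 1.** *For all $N\ge1$ and $w\ge0$, and for $\xi$ and $K$ as in Lemma 5,*
$$\underline{\mathcal B}(N,w)\ge\frac{64^{-w}}{6(N+1)^{1.5}}, \tag{4.7}$$
$$\underline{\mathcal B}(N,w)\ge\frac1{2(N+1)^2}\exp\Big(\frac{\log\xi\,\log N}{\log(\xi K)}-C_\xi\Big(1+\frac wK\Big)\Big). \tag{4.8}$$

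*Proof.* Adding all pairs involving $*$ to $E$ preserves its memory and cannot increase (P). By Lemmas 1 and 2, it then suffices to bound $\sum_i\beta_i$ under (4.4).

Lemmas 3 and 4, with (4.6), give $\sum_i\beta_i\le8^{4w+1}(N+1)^3$. This proves (4.7).

Hölder's inequality and Lemma 5 give $A_i\ge(N+1)^{1-2/p}e^{-2C_\xi(1+w/K)}\rho_{-1}(i)$. Hence $\sum_i\beta_i\le(N+1)^{2+2/p}e^{2C_\xi(1+w/K)}$. Since $1-1/p=\log\xi/\log(\xi K)$, this proves (4.8). ∎

### 4.4 FSFOM with proofs of short range

By Lemma 2, we can construct a method by constructing a circulation. A *block* of size $n$ is a connected circulation on $\{*,1,\dots,n\}$ with two properties:

- The only nonzero weights at $*$ are $\lambda_{*1}=\lambda_{n*}=1$.
- $\lambda_{ij}=0$ whenever $i\ge1$ and $j>i+1$.

In a block, the weight entering $k$ from the other states of $\lambda^{(k)}$ comes from a single edge. Hence $c_1=1$ and $c_k=\lambda_{k-1,k}$ for $k\ge2$. The *gain* of a block is $\Gamma=\min_kc_k/u_k(n)^2$.

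We use two basic blocks. They encode the known multiplier patterns of the gradient method and of OGM-G [13].

*The path block of size $M$* has $\lambda_{k,k+1}=k+1$ and $\lambda_{k+1,k}=k$. Here $c_k=k$ and $\mu^k_{k-1}(k-1)=(k-1)/k$, so $u_k(M)=k/M$. Its gain is $M$ and its range is at most one.

*The hub block of size $K$* has $c_k=\theta_{K-1}^2/\theta_{K-k}^2$, and its downward edges are $\lambda_{Kk}=c_{k+1}-c_k$ for $k<K$. A jump from $K$ to a state above $k$ leads back to $K$, and the other jumps from $K$ have total weight $c_{k+1}$. So $u_k(K)=1-c_k/c_{k+1}=1/\theta_{K-k}$. Its gain is $\theta_{K-1}^2\ge K^2/4$ and its memory is $K-1$.

The following lemma combines blocks.

**Lemma 6.** *Given two blocks, there is a block whose size is the product of their sizes, whose gain is the product of their gains, and whose memory is at most the sum of their memories.*

*Proof.* Mark the data of the two blocks by $'$ and $''$. Replace each state $k$ of the first block by a copy of the second, with its weights multiplied by $c'_k$ and its two edges at $*$ removed. The edge that entered $k$ from below now enters the bottom state of that copy. All other edges at $k$ are attached to its top state. The result is a block, and $c_{(k,l)}=c'_kc''_l$.

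Watch the chain on $*$ and the top states, ignoring self-loops. It then moves as the first block does. So, from the highest state, the first entry into the union of $*$ and the copies $1,\dots,k$ is at the top of copy $k$ with probability $u_k'(n')$. Otherwise it is below that copy.

Excursions above copy $k$ can return to it only at its top. Those that leave the top and end below the copy have total weight $c_k'$. Inside copy $k$ the chain therefore moves as the second block does. Hence the running minimum reaches $(k,l)$ with probability $u'_k(n')\,u''_l(n'')$, and the gains multiply.

Finally, a lower model that is still needed at a given level belongs either to a top state needed in the first block, or to a state needed inside the current copy. So the memories add. ∎

**Proposition 2.** *Let $N\ge4$ and $n=\lfloor N/4\rfloor$. If some block has size at most $n$, gain $\Gamma$ and memory at most $v\ge1$, then*
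$$\overline{\mathcal B}(N,3v)\le\frac1{2\theta_{n-1}\sqrt\Gamma}\le\frac4{N\sqrt\Gamma}.$$
*For a path block, the same bound holds for $\overline{\mathcal B}(N,1)$.*

*Proof.* On the states $k=0,\dots,n-1$, take the OGM multipliers $\lambda_{*k}=\theta_k$ and $\lambda_{k,k+1}=\theta_k^2$. After them place the block, multiplied by $\theta_{n-1}^2$, with the edge $(n-1,n)$ replacing its entering edge. Let $\beta$ equal $\theta_{n-1}^2\Gamma$ at the highest state and zero elsewhere.

For $k<n$, the vector $u_k$ is the $k$th unit vector and $c_k=\theta_k^2=\tau_k^2$. For $k\ge n$, we have $\tau^\top u_k=0$. So (4.4) holds, and Lemmas 1 and 2 give a method with at most $2n$ points and the stated bound. Its relaxation has memory at most $v$, and has range one for a path block.

To shorten the range, split the points into consecutive groups of size $v$. After each group but the last, query again the at most $v$ points whose models are still needed. If $x_i=x_j$, then $Q_{ij}\ge0$ and $Q_{ji}\ge0$ force $g_i=g_j$ and $f_i=f_j$. We link each repeated query to the previous occurrence of its point by these two inequalities. We then apply each original inequality to the latest occurrence of its earlier point. All pairs now have range at most $3v$, and there are at most $4n$ points. Unused copies of $x_0$ at the start bring the total to $N+1$. ∎

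### 4.5 Proof of Thm. 1

We always have $\overline{\mathcal B}\le1$, by taking $W=I$. So for the upper bounds we may assume that $N$ is large. Let $n=\lfloor N/4\rfloor$.

*Part (a).* The lower bound is (4.7). For $w<6$, the upper bound follows from the path block of size $n$. Otherwise let $q=\lfloor w/3\rfloor-1$, and combine the path block of size $\lfloor n/2^q\rfloor\ge1$ with $q$ hub blocks of size $2$. The memory is at most $w/3$, and the gain is at least $\frac n2(\theta_1^2/2)^q$. Since $\theta_1^2/2>1.3$, Prop. 2 gives the claim.

*Lower bounds in (b) and (c).* Let $\omega=w/\log N$. For large $\omega$, use (4.8) with $K=\omega\log^2\omega$. As $\omega\to\infty$, we have $w/K=\log N/\log^2\omega=o(r)$, so the exponent in (4.8) is $(\log\xi-o(1))\,r-C_\xi$.

Taking $\xi=3/2$ proves (b) when $\omega$ exceeds a constant $\omega_0$. For $1\le\omega\le\omega_0$ we have $r=\Theta(\log N)$, and (b) follows by monotonicity in $w$. In (c) we have $r\to\infty$, and we let $\xi\uparrow2$.

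*Upper bounds in (b) and (c).* If $\omega<e^6$, then $r\ge\frac17\log N$, and the bound $O(N^{-1.5})$ suffices. Otherwise let $q=\lceil\log N/\log\omega\rceil\le\frac13\log N$ and $K=\lfloor n^{1/q}\rfloor\le\omega$. Combine $q$ hub blocks of sizes $K$ or $K+1$, chosen so that the product of the sizes lies in $[n/2,n]$. The memory is at most $qK\le w/3$, and the gain is at least $n^2/4^{q+1}$.

Prop. 2 gives $\overline{\mathcal B}=O(2^qN^{-2})$. Since $q\le r\log(2\omega)/\log\omega+1$, both claims follow. ∎

### 4.6 The initial function condition

Replace $\|x_*\|\le1$ in (P) by $f_0-f_*\le1$, as in [13]. Denote the resulting quantities by $\underline{\mathcal B}'$ and $\overline{\mathcal B}'$.

**Corollary 1.** *Thm. 1 holds for $\underline{\mathcal B}'/N$ and $\overline{\mathcal B}'/N$, up to changes of the absolute constants. In particular, proofs of bounded memory cannot improve on the rate $N^{-0.5}$ of the gradient method under this condition.*

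*Proof.* The OGM bound $f_N-f_*\le N^{-2}$ uses only the pairs $(i-1,i)$ and $(*,i)$ [11]. Running OGM before another method therefore gives $\underline{\mathcal B}(2N,w)\le\underline{\mathcal B}'(N,w)/N$. The lower bounds then follow from Prop. 1 as above.

For the upper bounds, use a block alone, with its states renumbered from $0$. Apply Lemma 2 with $v^\top\Omega v=\Gamma v_{\rm top}^2$. Subtracting $Q_{*0}$ from (4.1) and using $Q_{0*}\ge0$ gives
$$\Gamma\|g_{\rm top}\|^2\le f_0-f_*+\tfrac12\|g_0\|^2\le2 .$$
Now shorten the range as in Prop. 2, linking the initial copies of $x_0$ as well, and take the blocks of Sec. 4.5. ∎

## 5 Worst-case analysis of OGM-OG

The generalized OGM of [12] has parameters $t_k>0$ with $t_0=1$ and $t_k^2\le T_k:=\sum_{l\le k}t_l$. Starting from $z_0=x_0$, it sets
$$z_{k+1}=z_k-2t_kg_k,\qquad x_{k+1}=x_k^++\frac{t_{k+1}}{T_{k+1}}\,(z_{k+1}-x_k^+). \tag{5.1}$$
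OGM-OG takes $t_k=\theta_k$ for $k<\lfloor N/2\rfloor$, and $t_k=(N-k+1)/2$ afterwards.

### 5.1 Optimizing step coefficients over relaxations with memory zero

The relaxation of [12] has memory zero. It was observed numerically in [12] that its design problem reduces to a quadratic program, and it was conjectured that the parameters of OGM-OG solve it. The following theorem proves the reduction and gives the solution.

**Theorem 2.** *For $N\ge1$ we have $\underline{\mathcal B}(N,0)=1/(2\sqrt{S_N})$, where*
$$S_N=\max\Big\{\sum_{k=0}^N(T_k-t_k^2)\ :\ t_k\ge0,\ t_k^2\le T_k\Big\}.$$
*The unique maximizer is $t_k=\min\{\theta_k,(N-k+1)/2\}$. For the final gradient, the best bound with memory zero is $1/(2\theta_N-1)$. The relaxation of [12] attains both values.*

*Proof.* With memory zero, $u_k$ is the $k$th unit vector. Put $t_k=\tau_k$. In the proof of Lemma 3 we then have $q_k=1$ and $c_k\le T_k$, so (4.4) gives $\beta_k\le T_k-t_k^2$. Equality is feasible with $\lambda_{k,k+1}=T_k$ and $\lambda_{N*}=T_N$. Lemmas 1 and 2 now give the first formula.

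For the final gradient,
$$\beta_N\le T_{N-1}+t_N-t_N^2\le\theta_{N-1}^2+\tfrac14=(\theta_N-\tfrac12)^2,$$
with equality for $t=(\theta_0,\dots,\theta_{N-1},\frac12)$.

It remains to check the stated maximizer $t$. Let $m$ be the first index with $\theta_m\ge(N-m+1)/2$. The constraints are tight for $k<m$. They hold for $k\ge m$ because $t_k^2\le t_m^2\le T_m\le T_k$.

Put $\gamma_k=1$ for $k\ge m$, and $\gamma_k=2t_{k+1}\gamma_{k+1}/(2t_k-1)$ for $k<m$. Then $\gamma_k\ge1$, because $t_k\le t_{k+1}+\frac12$. Backward induction gives $\sum_{l\ge k}\gamma_l=2t_k\gamma_k$. So $t$ is the unconstrained maximizer of the strictly concave function $\sum_k\gamma_k(T_k-t_k^2)$. This function dominates the objective on the feasible set and agrees with it at $t$. ∎

Since $S_N\sim N^3/24$, the constant $\sqrt6$ of OGM-OG is the best possible with memory zero. The optimal switching index, however, is $N/2-\frac14\log N+O(1)$. The parameters of OGM-OG are optimal exactly when $\theta_{\lfloor N/2\rfloor-1}\le(\lceil N/2\rceil+2)/2$. This holds for $2\le N\le25$. It fails for $N=26$, where $\theta_{12}=7.5003\ldots$, and for all large $N$.

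### 5.2 The gradient norm at the final iterate

The following theorem answers negatively the question in [12] of whether the final gradient of OGM-OG has rate $O(N^{-1.5})$. It concerns the true worst case, with no relaxation.

**Theorem 3.** *The worst-case value of $\|\nabla f(x_N)\|$ for OGM-OG is $\Theta(LR/N^{4/3})$. The lower bound holds already for $d=1$.*

*Proof.* See Appendix D. ∎

## 6 Discussion

### 6.1 Summary of the provable rates

Table 1 collects the consequences of Thms. 1 and 2.

| Memory $w$ | Smallest gradient | Final gradient |
|---|---|---|
| $0$ | $(\sqrt6+o(1))N^{-1.5}$ | $(1+o(1))N^{-1}$ |
| constant, at least $1$ | $\Theta(N^{-1.5})$ | $\Theta(N^{-1.5})$ |
| $1\le w=o(\log N)$ | $N^{-1.5+o(1)}$ | $N^{-1.5+o(1)}$ |
| $\Theta(\log N)$ | exponent strictly between $1.5$ and $2$ | exponent strictly between $1.5$ and $2$ |
| $\log N\ll w\le N^{o(1)}$ | $N^{-2+o(1)}$, not $O(N^{-2})$ | $N^{-2+o(1)}$, not $O(N^{-2})$ |
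| $N^{\Omega(1)}$ | $\Theta(N^{-2})$ | $\Theta(N^{-2})$ |

*Table 1. Best gradient norm bounds provable for any FSFOM, in units of $LR$.*

### 6.2 Consequences for Lyapunov analysis

Suppose that a proof bounds a potential $V_0$ from above, establishes a decrease from each $V_k$ to $V_{k+1}$, and bounds $V_N$ from below. Suppose also that each of these steps uses only the inequalities among $x_*$ and $w+1$ consecutive iterates. Then the proof has range at most $w$, so Thm. 1 and Cor. 1 apply. The form of $V_k$ is irrelevant, and both $V_k$ and the method may depend on $N$. Auxiliary points such as $x_k^+$ can be counted as further iterates.

A search over Lyapunov functions with fixed history therefore cannot find an order-optimal method for the gradient norm, even when it optimizes the method jointly with the potential. For the cost function, range one already gives OGM.

### 6.3 Scope of the lower bounds

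The lower bounds in Sec. 4 concern what a relaxation can prove. A method may perform better than any of its low-memory proofs show. The bounds are also restricted to fixed-step methods, since Lemma 2 uses a fixed matrix $W$. We make no claim about adaptive or randomized step coefficients.

## 7 Conclusion

We determined how the provable gradient norm rate of fixed-step methods depends on the memory of the proof. The rate $N^{-1.5}$ found in [12] is the limit for all proofs of bounded memory. Improving its exponent requires logarithmic memory, and the optimal rate requires polynomial memory. Both amounts are also sufficient. The exact exponent for $w=\Theta(\log N)$ and the corresponding trade-off for adaptive methods remain open.

## Appendix A. Proof of Lemma 1

Apply (4.2) to each coordinate of the gradients, and let $y=\sum_i\tau_ig_i$. At a feasible point of (P), identity (4.1) gives
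$$\sum_i\beta_i\|g_i\|^2\le-\|y\|^2-\langle x_*,y\rangle\le\tfrac14 .$$
This proves the first statement.

The square of (P) is a semidefinite program in the function values and the Gram matrix of $x_*,g_0,\dots,g_N$. Its dual minimizes $\gamma$ over $\lambda,\beta\ge0$ with $\sum_i\beta_i=1$, subject to
$$\sum_i\beta_i\|g_i\|^2+\sum_{(i,j)\in E}\lambda_{ij}Q_{ij}\le\gamma\|x_*\|^2$$
for all values of the variables. The function values must cancel, so $\lambda$ is a circulation. Dividing by $4\gamma$ and maximizing over $x_*$ gives (4.2).

Now suppose that $E$ contains all pairs involving $*$. Take $\lambda_{*i}=\lambda_{i*}=\eta^i$, with all other weights zero. In the variables $\eta^{i/2}v_i$, the matrix of the form $(Wv)^\top\Lambda v$ is $I+O(\sqrt\eta)$, so this form is positive definite for small $\eta$. A large multiple of this $\lambda$, with a large $\gamma$, satisfies the semidefinite constraint strictly. By Slater's condition there is no duality gap. Convex combinations with this point show that connected circulations approach the optimal value. The argument for $\mathcal B_{\rm fin}$ is the same. ∎

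## Appendix B. Proof of Lemma 4

The following notation is also used in Appendix C. Fix $i$. Write $a_l=u_l(i)$ for $0\le l\le i$, and $\nu_k=\mu_k^i$ for $0\le k<i$. Define the *light mass*
$$\ell_k(\sigma)=\sum\{\nu_k(l):\ 0\le l\le k,\ \nu_k(l)<\sigma\}.$$
We use three facts.

- **(F1)** The measure $\nu_k$ has at most $w$ atoms other than $*$. Indeed, the chain enters $\{0,\dots,k\}$ along an edge from above. This is the only use of the memory bound.
- **(F2)** $a_l\ge\nu_k(l)$ for $0\le l\le k$.
- **(F3)** $\nu_k\ge a_j\mu_k^j$ for $k<j\le i$, by the strong Markov property. So the states counted in $\ell_k(\sigma)$ have total $\mu^j_k$-mass at most $\ell_k(\sigma)/a_j$.

The *interior levels* of a pair $(m,j)$ with $-1\le m<j\le i$ are the integers $k$ with $m<k<j$.

Let $\bar s=4w+1$, and let $\sigma_s=2^{s-\bar s}$ for $0\le s\le\bar s$. The *order* of a level $k$ is the largest $s\ge0$ such that $\ell_k(\sigma_{s'})\ge\sigma_{s'}/2$ for all $1\le s'\le s$. Each atom contributes at most $2$ to $\sum_s\ell_k(\sigma_s)/\sigma_s$. By (F1), every level therefore has order less than $\bar s$. Put
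$$S(m,j)=\sum\{1/c_l:\ m<l\le j,\ a_l\ge\sigma_0\}.$$

**Claim.** If $a_j\ge\sigma_s$ and all interior levels of $(m,j)$ have order less than $s$, then $\rho_m(j)\le2^sS(m,j)$.

We use induction on $s$, and for fixed $s$ on $j-m$. If $s=0$, there are no interior levels, and $\rho_m(j)=1/c_j=S(m,j)$.

Let $s\ge1$. If no interior level has order $s-1$, the claim for $s-1$ applies. Otherwise let $k$ be the largest interior level of order $s-1$. The claim for $s-1$ gives $\rho_k(j)\le2^{s-1}S(k,j)$.

Since $k$ has order exactly $s-1$, we have $\ell_k(\sigma_s)<\sigma_s/2$. By (F3), the states counted in $\ell_k(\sigma_s)$ have $\mu_k^j$-mass $\delta<1/2$. Every other state $l\le k$ satisfies $\rho_m(l)\le2^sS(m,k)$. This is trivial for $l\le m$. For $l>m$ it follows from (F2) and the induction on $j-m$. Now (4.5) gives
$$\rho_m(j)\le\rho_k(j)+\delta\rho_m(j)+(1-\delta)\,2^sS(m,k).$$
Hence $\rho_m(j)\le2\rho_k(j)+2^sS(m,k)\le2^sS(m,j)$, which proves the claim.

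Since $a_i=1=\sigma_{\bar s}$, the claim yields
$$\rho_{-1}(i)\le2^{\bar s}S(-1,i)\le2^{\bar s}\sigma_0^{-2}A_i=8^{\bar s}A_i .\qquad∎$$

## Appendix C. Proof of Lemma 5

For an integer $M\ge4$, put $\varepsilon=M^{-2}$. We choose $M$, and then a lower bound on $K$ that is at least $2$, so that
$$\sum_{h=1}^M\frac{1/M-3\varepsilon}{(h/M+2\varepsilon)^{1-p/2}}\ge\xi. \tag{C.1}$$
This is possible because $p\to1$ as $K\to\infty$, and for $p=1$ the sum tends to $\int_0^1x^{-1/2}dx=2$ as $M\to\infty$. Note that $K^{p-1}=\xi$ and $p<2$.

A *scale* is one of the numbers $1,K^{-1},K^{-2},\dots$. A level $k$ is *crowded at scale $\sigma$* if $\ell_k(\sigma/K)>\varepsilon\sigma$. Each atom contributes at most $2/K$ to $\sum_\sigma\ell_k(\sigma/K)/\sigma$. By (F1), each level is therefore crowded at no more than $2w/(\varepsilon K)$ scales.

Put $\kappa=\varepsilon/2$ and
$$D(m,j)=\sum_{m<l\le j}u_l(j)\,a_l^{p-1}c_l^{-p/2}.$$

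**Claim.** Let $\sigma$ be a scale with $a_j\ge\sigma$. Suppose that each interior level of $(m,j)$ is crowded at fewer than $s$ of the scales that are at most $\sigma$. Then $D(m,j)\ge\kappa^s\sigma^{p-1}\rho_m(j)^{p/2}$.

The lemma is the case $(m,j)=(-1,i)$, $\sigma=1$ and $s=\lfloor2w/(\varepsilon K)\rfloor+1$.

We prove the claim for all scales at once, by induction on $s$ and then on $j-m$. If $s=0$, then $m=j-1$ and $D(m,j)=a_j^{p-1}\rho_m(j)^{p/2}$.

Let $s\ge1$. Abbreviate $\rho_k=\rho_k(j)$ and $\rho=\rho_m(j)$, so that $\rho_j=0$. The *cuts* are $m$, $j$, and the interior levels that are not crowded at scale $\sigma$.

Take two cuts $k'<k$, and call $l\in(k',k]$ *heavy* if $a_l\ge\sigma/K$. The other states in $(k',k]$ have $\mu_k^j$-mass at most $\varepsilon$. For $k<j$ this follows from (F2) and (F3), and for $k=j$ it is trivial. So (4.5) gives
$$\rho_{k'}-\rho_k\le\varepsilon\rho+\rho_{k'}^{1-p/2}\sum_{l\text{ heavy}}\mu^j_k(l)\,\rho_{k'}(l)^{p/2}.$$
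By the strong Markov property, the terms of $D(m,j)$ with index in $(k',k]$ sum to $\sum_{k'<l\le k}\mu_k^j(l)D(k',l)$. Suppose that the claim applies to $(k',l)$ for every heavy $l$, with scale $\sigma/K$ and parameter $s'$. Then these terms sum to at least
$$\frac{\kappa^{s'}\sigma^{p-1}}{\xi}\cdot\frac{\rho_{k'}-\rho_k-\varepsilon\rho}{\rho_{k'}^{1-p/2}}. \tag{C.2}$$

*Case 1: some consecutive cuts $k'<k$ have $\rho_{k'}-\rho_k\ge2\varepsilon\rho$.* Every level strictly between them is crowded at scale $\sigma$. Each such level is thus crowded at fewer than $s-1$ of the scales that are at most $\sigma/K$. So (C.2) holds with $s'=s-1$. Its value is at least $\kappa^{s-1}\sigma^{p-1}(\varepsilon/2)\rho^{p/2}$, as required.

*Case 2: all consecutive cuts have $\rho_{k'}-\rho_k<2\varepsilon\rho$.* Since $2\varepsilon<1/M$, we can choose cuts $j=k_0>k_1>\dots>k_M=m$ with
$$h/M\le\rho_{k_h}/\rho\le h/M+2\varepsilon .$$
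Each pair $(k_h,l)$ with $k_h<l\le k_{h-1}$ is shorter than $(m,j)$. So (C.2) holds with $s'=s$ on each of the $M$ intervals. Adding these bounds and using (C.1) gives $D(m,j)\ge\kappa^s\sigma^{p-1}\rho^{p/2}$. ∎

## Appendix D. Proof of Thm. 3

Let $N$ be large, and put $n=\lceil N^{2/3}\rceil$ and $\alpha_k=t_k/T_k$. For $k\ge N-n$ we have $t_k=(N-k+1)/2$ and $T_k=(\frac18+o(1))N^2$. On this range $\alpha_k$ is decreasing and is $O(n/N^2)$.

**Upper bound.** By (5.1), $T_lx_l=T_{l-1}x_{l-1}^++t_lz_l$, where $T_{-1}=0$. Summing $T_{l-1}Q_{l-1,l}+t_lQ_{*l}\ge0$ over $l\le k$, as in [12], gives
$$4T_k(b_k-f_*)+\|z_{k+1}-x_*\|^2+4\sum_{l\le k}(T_l-t_l^2)\|g_l\|^2\le1 .$$
Here $b_k-f_*=Q_{k*}\ge0$. So every $z_k$ lies within distance $1$ of $x_*$. By induction, the same holds for every $x_k$ and $x_k^+$.

The displayed inequality also gives $\sum_{k\ge N-n}\|g_k\|^2=O(N^{-2})$. Hence $\sum_{k\ge N-n}\|g_k\|=O(\sqrt n/N)$, and some $j\in[N-n,N)$ has $\|g_j\|=O(N^{-4/3})$.

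Write $x_{k+1}=x_k-g_k+e_{k+1}$, where $e_{k+1}=\alpha_{k+1}(z_{k+1}-x_k^+)$. The inequality $Q_{k,k+1}+Q_{k+1,k}\ge0$ reads
$$\|g_{k+1}-g_k\|^2\le\langle g_{k+1}-g_k,\ e_{k+1}-g_k\rangle,$$
and it implies $\|g_{k+1}-e_{k+1}\|\le\|g_k-e_{k+1}\|$. Therefore
$$\|g_N\|\le\|g_j\|+\|e_{j+1}\|+\|e_N\|+\sum_{j<k<N}\|e_{k+1}-e_k\| .$$
We have $\|e_k\|\le2\alpha_k$ and
$$\|e_{k+1}-e_k\|\le2(\alpha_k-\alpha_{k+1})+\alpha_{k+1}\big(2t_k\|g_k\|+\|e_k\|\big).$$
It follows that $\|g_N\|=O(N^{-4/3}+n/N^2+n^{5/2}/N^3+n^3/N^4)=O(N^{-4/3})$.

**Lower bound.** Let $a=1/T_N$ and $\varepsilon=n/(2N^2)$. First run the method on $\mathbb R$ with the constant gradient $-a$. Then $z_k=2aT_{k-1}$. Since $t_k\ge\frac12$, induction gives $x_k<x_k^+\le x_{k+1}\le z_{k+1}$. Moreover,
$$T_kx_k-T_{k-1}x_{k-1}=aT_{k-1}(1+2t_k),$$
so $T_kx_k=a(T_k^2+O(N^3))$. Hence $\bar x:=x_{N-n}=1+o(1)$ and $z_{N-n}=2+o(1)$.

Now let $f$ be a convex function with derivative
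$$f'(x)=\min\{\varepsilon,\ \max\{-a,\ x-\bar x-a\}\}.$$
It has $L=1$, and its minimizer is $\bar x+a=1+o(1)$. Since $f'=-a$ on $(-\infty,\bar x]$, the iterates up to $x_{N-n}$ are those just computed.

In the remaining steps $-a\le g_k\le\varepsilon$, and the parameters $t_k$ sum to $(\frac14+o(1))n^2$. So $z_k$ stays in $[\frac74-o(1),\,2+o(1)]$. By induction each step moves $x_k$ by $O(n/N^2)$, so $x_k=1+o(1)$. Thus $x_{k+1}-x_k\ge-\varepsilon+(\frac34-o(1))\alpha_{k+1}$.

These $\alpha_{k+1}$ sum to $(2+o(1))n^2/N^2$. Therefore
$$x_N-\bar x\ge(1-o(1))\,n^2/N^2>a+\varepsilon ,$$
and $f'(x_N)=\varepsilon\ge\frac12N^{-4/3}$. ∎

## References

1. J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization, *Math. Program.* (2025).
2. C. H. Bennett, Time/space trade-offs for reversible computation, *SIAM J. Comput.* 18 (1989).
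3. J. Diakonikolas and P. Wang, Potential function-based framework for minimizing gradients in convex and min-max optimization, *SIAM J. Optim.* 32 (2022).
4. Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: A novel approach, *Math. Program.* 145 (2014).
5. Y. Drori and A. B. Taylor, Efficient first-order methods for convex minimization: A constructive approach, *Math. Program.* 184 (2020).
6. Y. Du, When a relaxed PEP is exact: The sharp queried-gradient rate of Nesterov's fast gradient method, arXiv:2608.26719.
7. B. Goujaud, A. Dieuleveut and A. B. Taylor, On fundamental proof structures in first-order optimization, *IEEE CDC* (2023).
8. W. K. Grassmann, M. I. Taksar and D. P. Heyman, Regenerative analysis and steady state distributions for Markov chains, *Oper. Res.* 33 (1985).
9. B. Grimmer, S. Jo and C. Park, On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization, arXiv:2609.07671.
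10. B. Grimmer, K. Shu and A. L. Wang, Composing optimized stepsize schedules for gradient descent, arXiv:2410.16249.
11. D. Kim and J. A. Fessler, Optimized first-order methods for smooth convex minimization, *Math. Program.* 159 (2016).
12. D. Kim and J. A. Fessler, Generalizing the optimized gradient method for smooth convex minimization, *SIAM J. Optim.* 28 (2018), arXiv:1607.06764.
13. D. Kim and J. A. Fessler, Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions, *J. Optim. Theory Appl.* 188 (2021).
14. H. Kim, E. K. Ryu and S. Das Gupta, A domain-specific harness for end-to-end automation of optimization research, arXiv:2608.07407.
15. J. Lee, C. Park and E. K. Ryu, A geometric structure of acceleration and its role in making gradients small fast, *NeurIPS* (2021).
16. L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016).
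17. M. Li and P. Vitányi, Reversibility and adiabatic computation: Trading time and space for energy, *Proc. R. Soc. Lond. A* 452 (1996).
18. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992).
19. Y. Nesterov, How to make the gradients small, *Optima* 88 (2012).
20. Y. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky, Primal-dual accelerated gradient methods with small-dimensional relaxation oracle, *Optim. Methods Softw.* 36 (2021).
21. A. B. Taylor and F. Bach, Stochastic first-order methods: Non-asymptotic and computer-aided analyses via potential functions, *COLT* (2019).
22. A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* 161 (2017).
23. A. B. Taylor, B. Van Scoy and L. Lessard, Lyapunov functions for first-order methods: Tight automated convergence guarantees, *ICML* (2018).
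24. P. Vernimmen and F. Glineur, Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization, arXiv:2609.05710.
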